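# A Hölder Kernel for Which Linear Programming in $L_1$ Is Solvable for All Smooth Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito, Wu, Shiu and Teo approximate the value of a linear program in $L_1$ through the general capacity problem, on the ground that the $L_1$ program has no optimal solution. We determine how far this nonexistence statement can be carried for strictly positive data on cubes. The kernels considered are Hölder continuous and have smoothness $s$ in the decision variable $x\in[0,1]^d$. If $s<1$ and $r>s+d/2$, we construct one such kernel for which a bounded optimal solution exists for every positive cost of smoothness $r$ and every positive right-hand side in a prescribed Hölder class. No such kernel exists if $s\ge1$ or if $r<s+d/2$. The case $s<1$, $r=s+d/2$ is left open. For the constructed kernel and all of these data, the constraint violation of the cutting plane iterates decays at most polynomially fast.

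**Keywords:** Infinite-dimensional linear programming, general capacity problem, existence of optimal solutions, cutting plane method.

## 1 Introduction

Let $X=[0,1]^d$ and $Y=[0,1]^q$, and let $f\in C(X)$, $g\in C(Y)$ and $\varphi\in C(X\times Y)$. This paper concerns attainment of the infimum in

$$
\text{(P):}\qquad \inf_{h\in L_1(X),\ h\ge0}\ \int_X fh\,dx\quad\text{subject to}\quad\int_X\varphi(x,y)h(x)\,dx\ge g(y),\quad\forall y\in Y.
$$

Admitting all finite nonnegative Borel measures gives the general capacity problem and its dual:

$$
\text{(GCAP):}\qquad \min_{\mu\in M^+(X)}\ \int_X f\,d\mu\quad\text{subject to}\quad\int_X\varphi(x,y)\,d\mu(x)\ge g(y),\quad\forall y\in Y,
$$

$$
\text{(DGCAP):}\qquad \max_{\nu\in M^+(Y)}\ \int_Y g\,d\nu\quad\text{subject to}\quad U^\nu(x):=\int_Y\varphi(x,y)\,d\nu(y)\le f(x),\quad\forall x\in X.
$$

The theory of this pair is developed in Anderson and Nash [2], Anderson, Lewis and Wu [1], and Lai and Wu [10]. Ito, Wu, Shiu and Teo [9] compute the value of (P) by applying cutting planes to (GCAP). They state that (P) itself has no optimal solution, and they illustrate this by two examples in which the discretized densities concentrate.

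Some exceptions must be allowed. The function $h\equiv1$ is optimal when $f=g=\varphi\equiv1$, and Glicksberg and Gross [7] constructed continuous games with prescribed unique optimal strategies. These examples use specially matched data. We ask whether every kernel has at least *some* smooth data for which the infimum is missed.

Results on the related problem of minimizing an interaction energy suggest that it should. Carrillo, Delgadino and Mellet [5] obtain bounded densities for kernels at least as singular as the Newtonian one, and these kernels are unbounded when $d\ge2$. For continuous kernels that behave like $-|x-y|^s$, the theorem of Balagué, Carrillo, Laurent and Raoul [3] guarantees only a support of dimension at least $2-s$. We know of no earlier continuous kernel for which (P) is solvable for all smooth positive data. We show that a Hölder continuous one exists in every dimension.

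Throughout, $|\cdot|$ is the maximum norm and $[u]_\alpha$ is the $\alpha$-Hölder constant of $u$. For $r=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$, let $\mathcal C^r$ be the Banach space of functions whose derivatives of order $m$ are $\alpha$-Hölder. Thus $\mathcal C^1$ consists of the Lipschitz functions. We call $\varphi$ an **$s$-kernel** if it is strictly positive, it is Hölder continuous on $X\times Y$ with some exponent, and $\sup_y\|\varphi(\cdot,y)\|_{\mathcal C^s}<\infty$.

In Section 2, given $0<s<1$, $r>s+d/2$ and $t>0$, we construct an $s$-kernel for which (P) has a bounded optimal solution for all positive $f\in\mathcal C^r$ and $g\in\mathcal C^t$. The same estimate gives a lower bound for the algorithms of [9]. In Section 3 we prove that no $s$-kernel is solvable for all these data when $s\ge1$ or $r<s+d/2$. Section 4 contains two further examples. The following condition is in force throughout.

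**Assumption 1.** The functions $f$, $g$ and $\varphi$ are continuous and strictly positive.

By the minimax theorem for continuous games on compact sets [6], the game with payoff $\varphi/(fg)$ has a value $v>0$ and optimal mixed strategies $\mu'$ and $\nu'$, with $\mu'$ maximizing. Then $\mu'/(vf)$ and $\nu'/(vg)$ solve (GCAP) and (DGCAP), with common value $V=1/v$.

The value of (P) is also $V$. Indeed, approximate an optimal measure weak* by densities. The constraint functions converge uniformly, so multiplication by factors tending to 1 restores feasibility.

Hence the optimal solutions of (P) are exactly the densities of the absolutely continuous optimal measures of (GCAP). Every optimal pair satisfies $\int(f-U^\nu)\,d\mu=0$, and therefore

$$
\mu\ne0,\qquad \operatorname{supp}\mu\subset\{x\in X: f(x)=U^\nu(x)\}. \tag{1}
$$

## 2 Construction of the kernel

Fix $0<s<1$, $r>s+d/2$ and $t>0$. We may suppose that $t\le1$, since decreasing $t$ enlarges $\mathcal C^t$. We take $Y=[0,1]$ and treat general $q$ in Remark 1. Choose $\sigma$ with $s<\sigma<\min\{1,r-d/2\}$, and put

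$$
\gamma=\frac{\sigma-s}{2},\qquad \eta_k=4^{-2^k},\qquad \Lambda_k=\eta_k^{-\gamma},\qquad \tau_k=\eta_k^{2d+5}\qquad(k\ge1).
$$

Note that $\eta_{k+1}=\eta_k^2$. In this section $C$ and $c$ are positive constants that depend only on these fixed parameters.

The idea is that of an exact penalty [14], applied at all scales at once. We define projections $P_k^*$ that turn measures into bounded densities. We then arrange that replacing $\mu$ by $P_k^*\mu$ improves every constraint, up to a very small error, by $\Lambda_k$ times a distance between the two measures. Since $\Lambda_k\to\infty$, this gain eventually exceeds the change in any smooth cost.

The first lemma is Bernstein's classical argument for absolutely convergent Fourier series.

**Lemma 2.1.** *For any $\sigma>0$ and $r>\sigma+d/2$, there are functions $u_1,u_2,\dots$ on $X$ with $\|u_i\|_{\mathcal C^\sigma}\le C$ and $\|u_i\|_\infty\le Ci^{-\sigma/d}$, such that every $f\in\mathcal C^r(X)$ can be written as*

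$$
f=\sum_i c_iu_i,\qquad c_i\ge0,\qquad\sum_i c_i\le C\|f\|_{\mathcal C^r}.
$$

*Proof.* List the functions $\pm(1+|n|)^{-\sigma}\cos(n\cdot x)$ and $\pm(1+|n|)^{-\sigma}\sin(n\cdot x)$, $n\in\mathbb Z^d$, in order of increasing $|n|$. They satisfy the two bounds.

Whitney's theorem [13, Chapter VI] gives a bounded extension operator from $\mathcal C^r(X)$ to $\mathcal C^r(\mathbb R^d)$. After multiplication by a cutoff, we may therefore regard $f$ as $2\pi$-periodic in each variable. Choose $r'\in(\sigma+d/2,r)$. The periodic space $\mathcal C^r$ embeds in the Sobolev space $H^{r'}$, so the Cauchy–Schwarz inequality gives

$$
\sum_n(1+|n|)^\sigma|\hat f(n)|\le C\Big(\sum_n(1+|n|)^{2(\sigma-r')}\Big)^{1/2}\|f\|_{H^{r'}}\le C\|f\|_{\mathcal C^r}.
$$

The Fourier series of $f$ is the required expansion. □

We next define the projections. Let $\mathcal Q_k$ be the family of closed grid cubes of side $\eta_k$ in $X$. The *core* of $Q\in\mathcal Q_k$ consists of its points at distance at least $2^{-k-2}\eta_k$ from its boundary. This distance is a multiple of $\eta_{k+1}$, so the core is a union of cubes of $\mathcal Q_{k+1}$.

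Let $E_Q$ be the set of points of $Q$ that, for every $j\ge k$, lie in the core of a cube of $\mathcal Q_j$. It is a product of one-dimensional sets, each of length at least $\eta_k(1-\sum_{j\ge k}2^{-j-1})\ge\eta_k/2$. Thus

$$
\operatorname{vol}(E_Q)\ge2^{-d}\eta_k^d. \tag{2}
$$

Let $\lambda_Q$ be the uniform probability measure on $E_Q$.

For $d=1$, let $\chi_Q$ be the continuous function that equals 1 on the core of $Q$ and 0 on the other cores of $\mathcal Q_k$, is affine between consecutive cores, and is constant on the two end pieces of $[0,1]$. For general $d$, take products. The functions $\chi_Q$, $Q\in\mathcal Q_k$, are nonnegative and sum to 1, and at most $2^d$ of them are nonzero at any point. Each $\chi_Q$ has Lipschitz constant at most $C2^k/\eta_k$ and is supported within distance $\eta_k$ of $Q$.

Define an operator on $C(X)$ and its adjoint by

$$
P_ku=\sum_{Q\in\mathcal Q_k}\Big(\int u\,d\lambda_Q\Big)\chi_Q,\qquad P_k^*\mu=\sum_{Q\in\mathcal Q_k}\Big(\int\chi_Q\,d\mu\Big)\lambda_Q.
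$$

Both preserve nonnegativity, and $P_k1=1$. In particular, $P_k$ has norm 1.

**Lemma 2.2.** *The following statements hold.*

*(a) $P_kP_j=P_k$ for $j\ge k$.*

*(b) $\|u-P_ku\|_\infty\le C\eta_k^\sigma[u]_\sigma$ and $[u-P_ku]_\sigma\le C2^k[u]_\sigma$.*

*(c) For a signed measure $\mu$, the density of $P_k^*\mu$ is bounded in absolute value by $2^d\eta_k^{-d}\max_{Q\in\mathcal Q_k}|\int\chi_Q\,d\mu|$. Moreover, $P_k^*\mu\to\mu$ in the weak-star topology.*

*Proof.* For $Q\in\mathcal Q_k$, the set $E_Q$ is the disjoint union of the sets $E_{Q'}$ with $Q'\in\mathcal Q_{k+1}$ contained in the core of $Q$. By induction, $\lambda_Q$ is a convex combination of measures $\lambda_{Q'}$ with $Q'\in\mathcal Q_j$. On each such $E_{Q'}$, the function $P_ju$ is the constant $\int u\,d\lambda_{Q'}$. Hence $\int P_ju\,d\lambda_Q=\int u\,d\lambda_Q$, which proves (a).

The number $P_ku(x)$ is an average of values of $u$ within distance $2\eta_k$ of $x$. This proves the first estimate in (b), and it bounds the Hölder quotient of $u-P_ku$ when $|x-x'|\ge\eta_k$. When $|x-x'|<\eta_k$, write

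$$
P_ku(x)-P_ku(x')=\sum_Q\big(\chi_Q(x)-\chi_Q(x')\big)\Big(\int u\,d\lambda_Q-u(x)\Big).
$$

There are at most $2^{d+1}$ nonzero terms. Each has absolute value at most

$$
C2^k\eta_k^{\sigma-1}|x-x'|\,[u]_\sigma\le C2^k|x-x'|^\sigma[u]_\sigma.
$$

This completes (b).

The density bound in (c) follows from (2). By (b) and the density of $\mathcal C^\sigma$ in $C(X)$, we have $P_ku\to u$ uniformly for every continuous $u$. This gives the convergence. □

The kernel is now defined as follows.

**Construction 2.1.**

**Step 1** Let $A_k=\{a_{k,1},\dots,a_{k,M_k}\}$ consist of the functions

$$
\pm u_i\quad(i\le\tau_k^{-d/\sigma}),\qquad\qquad\pm\eta_{k+1}^2\chi_Q\quad(Q\in\mathcal Q_{k+1}).
$$

All of them satisfy $[a]_\sigma\le C$. Fix an integer $p$ such that $M_k<\eta_k^{-p}$ for all $k$.

**Step 2** Fix an integer $B\ge p+4d+10$ with $Bt\ge2d+5$. Put $\rho_k=\eta_k^B$, $\ell_k=\eta_k^{B+p}$ and $\ell_0=1$. These numbers are powers of 2, and

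$$
M_k\ell_k<\rho_k\le\tau_k\ell_{k-1},\qquad\rho_k^t\le\tau_k. \tag{3}
$$

For $1\le i\le M_k$, let $\theta_{k,i}$ equal 1 on $i\ell_k+\rho_k\mathbb Z$ and 0 at the other multiples of $\ell_k$, and interpolate linearly. Then $\sum_i\theta_{k,i}\le1$, and each $\theta_{k,i}$ vanishes on $\rho_k\mathbb Z$.

**Step 3** Starting from $w_0=0$, define functions from $Y$ to $C(X)$ by

$$
z_{k,i}(y)=(I-P_k)\big(\Lambda_ka_{k,i}-w_{k-1}(y)\big),\qquad v_k(y)=\sum_{i=1}^{M_k}\theta_{k,i}(y)z_{k,i}(y),\qquad w_k=w_{k-1}+v_k.
$$

**Step 4** Let $w=\lim_k w_k$ and $c_0=1+\sup_y\|w(y)\|_\infty$. Set $\varphi(\cdot,y)=c_0+w(y)$.

**Lemma 2.3.** *The limit in Step 4 is uniform, and $\varphi\ge1$ is an $s$-kernel. The Lipschitz constant $L_k$ of $w_k:Y\to C(X)$ satisfies $L_k\le C/\ell_k$.*

*Proof.* Let $N_k=\sup_y[w_k(y)]_\sigma$. Lemma 2.2(b) gives $N_k\le C2^k(\Lambda_k+N_{k-1})$. Since $\Lambda_k$ increases, induction gives $N_k\le2^{Ck^2}\Lambda_k$. Applying Lemma 2.2(b) again, we obtain

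$$
[z_{k,i}(y)]_\sigma\le2^{Ck^2}\Lambda_k,\qquad\|z_{k,i}(y)\|_\infty\le2^{Ck^2}\Lambda_k\eta_k^\sigma\le C\eta_k^s. \tag{4}
$$

The same bounds hold for $v_k(y)$. Using the first for distances at most $\eta_k$ and the second for larger distances, we find

$$
[v_k(y)]_s\le2^{Ck^2}\Lambda_k\eta_k^{\sigma-s}=2^{Ck^2}\eta_k^\gamma.
$$

These bounds are summable because $\eta_k$ decreases doubly exponentially. Hence $\sum_kv_k(y)$ converges in $\mathcal C^s(X)$, uniformly in $y$.

We have $\sum_i|\theta_{k,i}(y)-\theta_{k,i}(y')|\le2|y-y'|/\ell_k$, and $z_{k,i}$ has Lipschitz constant at most $2L_{k-1}$. With (4), this gives $L_k\le3L_{k-1}+C/\ell_k$. Since $\ell_k\le\ell_{k-1}/16$, it follows that $L_k\le C/\ell_k$.

Finally, for $0<\beta<1$,

$$
\|v_k(y)-v_k(y')\|_\infty\le C\min\{\eta_k^s,\ |y-y'|/\ell_k\}\le C\eta_k^{s(1-\beta)-(B+p)\beta}|y-y'|^\beta.
$$

For small $\beta$ the exponent of $\eta_k$ is positive. Summing over $k$ shows that $\varphi$ is Hölder continuous in $y$ as well. □

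The next lemma is the property for which the kernel was built.

**Lemma 2.4.** *For every $k\ge1$, $y\in Y$ and $a\in A_k$, there is $y'\in Y$ with $|y-y'|\le\rho_k$ and*

$$
\big\|\varphi(\cdot,y')-P_k\varphi(\cdot,y)-\Lambda_k(I-P_k)a\big\|_\infty\le C\tau_k.
$$

*Proof.* The function $v_j(y)$ lies in the range of $I-P_j$. By Lemma 2.2(a), $P_kv_j(y)=0$ for $j\ge k$. Thus

$$
P_k\varphi(\cdot,y)=c_0+P_kw_{k-1}(y).
$$

Write $a=a_{k,i}$. Choose an integer $m$ with $y\in[m\rho_k,(m+1)\rho_k]\subset Y$, and put $y'=m\rho_k+i\ell_k$. Then $\theta_{k,i}(y')=1$. By (3), $y'$ is a multiple of $\rho_j$ for every $j>k$, so $v_j(y')=0$ for these $j$. Therefore

$$
\varphi(\cdot,y')=c_0+w_{k-1}(y')+z_{k,i}(y')=c_0+P_kw_{k-1}(y')+\Lambda_k(I-P_k)a.
$$

The function to be estimated is thus $P_k\big(w_{k-1}(y')-w_{k-1}(y)\big)$. Its norm is at most $L_{k-1}\rho_k\le C\tau_k$. □

For positive $f\in\mathcal C^r(X)$ and $g\in\mathcal C^t(Y)$, put

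$$
\kappa=\frac{\|f\|_{\mathcal C^r}}{\min f},\qquad G=\|g\|_{\mathcal C^t}.
$$

**Lemma 2.5.** *Let $\varepsilon\ge0$, and let $\mu\in M^+(X)$ satisfy*

$$
\int f\,d\mu\le V,\qquad\int\varphi(x,y)\,d\mu(x)\ge g(y)-\varepsilon G,\quad\forall y\in Y.
$$

*If $j\ge1$ and $\varepsilon\le\tau_k$ for all $1\le k<j$, then the density of $P_j^*\mu$ is at most $H:=C\kappa^{2d/\gamma}G$.*

*Proof.* By scaling, we may take $\min f=G=1$. A unit mass at a minimizer of $f$ is then feasible, so $\mu(X)\le V\le1$.

Let $\nu$ solve (DGCAP). Its feasibility and $\varphi\ge1$ give $\nu(Y)\le1$. By (1), $U^\nu=f$ at some point, so $\nu(Y)\ge1/\max\varphi$.

Write $\mu_k=P_k^*\mu$ and

$$
D_k=\max_{a\in A_k}\int a\,d(\mu_k-\mu).
$$

Since $A_k=-A_k$, we have $D_k\ge0$. Let $k<j$, and apply Lemma 2.4 to a maximizing $a$ and an arbitrary $y$. By (3),

$$
g(y)-2\tau_k\le g(y')-\varepsilon\le\int\varphi(x,y')\,d\mu(x)\le\int\varphi(x,y)\,d\mu_k(x)-\Lambda_kD_k+C\tau_k.
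$$

The first and last expressions do not involve $y'$. Integrating them against $\nu$, and using $U^\nu\le f$ and $\mu_k\ge0$, we obtain

$$
\int f\,d\mu_k\ge V+c\Lambda_kD_k-C\tau_k. \tag{5}
$$

For the opposite bound, expand $f$ by Lemma 2.1. The terms with $i\le\tau_k^{-d/\sigma}$ use functions of $A_k$, and the sum of the remaining terms has supremum norm at most $C\kappa\tau_k$. Hence

$$
\int f\,d\mu_k\le V+\int f\,d(\mu_k-\mu)\le V+C\kappa(D_k+\tau_k). \tag{6}
$$

Together, (5) and (6) give constants $c_1,C_1>0$ such that

$$
(c_1\Lambda_k-C_1\kappa)D_k\le C_1\kappa\tau_k.
$$

Let $k_0$ be the least $k\ge1$ with $c_1\Lambda_k\ge2C_1\kappa$. Since $\Lambda_{k+1}=\Lambda_k^2$, we have $\eta_{k_0}^{-1}\le C\kappa^{2/\gamma}$. For $k\le k_0$, Lemma 2.2(c) therefore bounds the density of $\mu_k$ by $C\kappa^{2d/\gamma}$.

For $k_0\le k<j$ we have $D_k\le\tau_k$. Lemma 2.2(a) gives $\mu_{k+1}-\mu_k=P_{k+1}^*(\mu-\mu_k)$. Since $\pm\eta_{k+1}^2\chi_Q\in A_k$ for $Q\in\mathcal Q_{k+1}$, the density of this difference is bounded in absolute value by

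$$
2^d\eta_{k+1}^{-d-2}D_k\le2^d\eta_k.
$$

Summing over $k$ proves the lemma. □

**Theorem 2.6.** *Let $0<s<1$, $r>s+d/2$ and $t>0$, and let $\varphi$ be the $s$-kernel of Construction 2.1. For all strictly positive $f\in\mathcal C^r(X)$ and $g\in\mathcal C^t(Y)$, every optimal measure of (GCAP) has a density $h$ with*

$$
0\le h\le C\left(\frac{\|f\|_{\mathcal C^r}}{\min f}\right)^{2d/\gamma}\|g\|_{\mathcal C^t}.
$$

*In particular, (P) attains its infimum for all these data.*

*Proof.* An optimal $\mu$ satisfies Lemma 2.5 with $\varepsilon=0$ and every $j$. Letting $j\to\infty$ and using Lemma 2.2(c), we obtain $\int u\,d\mu\le H\int u\,dx$ for every continuous $u\ge0$. Thus $\mu$ has a density bounded by $H$. □

We turn to Algorithms 2.1 and 2.2 of [9]. Starting from $n_1$ constraints, their $k$th iterate $\mu^k$ solves a relaxation of (GCAP) with at most $n_1+k-1$ constraints, and it has at most that many atoms. The stopping test uses

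$$
\delta(\mu)=\min_{y\in Y}\Big\{\int\varphi(x,y)\,d\mu(x)-g(y)\Big\}.
$$

**Theorem 2.7.** *For the kernel and any data of Theorem 2.6, there is $c_{f,g}>0$ such that every $\mu\in M^+(X)$ supported on at most $n$ points, with $\int f\,d\mu\le V$, satisfies*

$$
\delta(\mu)\le-c_{f,g}\,n^{-2-5/d}.
$$

*Consequently, both algorithms have $\delta(\mu^k)\le-c_{f,g}(n_1+k)^{-2-5/d}$ for every initial set and every iterate. They never stop with an exact solution.*

*Proof.* By Theorem 2.6, $\mu$ is not feasible, so $\varepsilon:=-\delta(\mu)/G>0$. We may suppose that $\varepsilon G<\frac12\min g$, since otherwise there is nothing to prove. Then $\mu(X)\ge\min g/(2\max\varphi)$.

Let $j$ be the least index with $\tau_j<\varepsilon$. The measure $P_j^*\mu$ has mass $\mu(X)$ and is carried by at most $2^dn$ cubes of $\mathcal Q_j$. Lemma 2.5 gives

$$
\mu(X)\le2^dn\,\eta_j^dH\le2^dnH\varepsilon^{d/(2d+5)}.
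$$

Solving for $\varepsilon$ proves the claim. It applies to $\mu^k$ because the value of a relaxation is at most $V$. □

**Remark 1.** Theorems 2.6 and 2.7 hold for $Y=[0,1]^q$ with any $q$. Let the kernel depend on $y_1$ only, and replace $g$ by its maximum over the other coordinates. This changes neither the feasible set nor $\delta(\mu)$, and for $t\le1$ it does not increase $\|g\|_{\mathcal C^t}$.

## 3 Nonexistence of optimal solutions

We now show that neither restriction in Theorem 2.6 can be relaxed, apart from possible equality in $r>s+d/2$. The first obstruction is elementary.

**Theorem 3.1.** *Let $\varphi$ be continuous, strictly positive, and Lipschitz in one of its two variables, uniformly in the other. Then (P) has no optimal solution for some positive real-analytic $f$ and $g$. If that variable is $x$, one such $f$ works for every positive continuous $g$.*

*Proof.* Choose $L$ larger than the Lipschitz constant of $\log\varphi$ in the variable concerned.

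If the variable is $x$, take $f(x)=\exp(L\sum_ix_i)$. Every dual feasible $\nu$ has $U^\nu(0)\le1$, and hence $U^\nu(x)<f(x)$ for $x\ne0$. By (1), every optimal measure is a point mass at 0.

If the variable is $y$, take $g(y)=\exp(-L\sum_iy_i)$. Then $\varphi(x,y)\ge g(y)\varphi(x,0)$, so the constraint at $y=0$ implies all the others. The optimal measures are therefore supported on the minimizers of $f/\varphi(\cdot,0)$. Choose a maximizer $x^0$ of $\varphi(\cdot,0)$ and put $f(x)=1+\sum_i(x_i-x_i^0)^2$. Then $x^0$ is the only minimizer. □

The second obstruction is that there are too few functions $U^\nu$ to match a rough cost on a set of positive volume. For an integer $M\ge1$, let

$$
\mathcal U_M=\{U^\nu:\ \nu\in M^+(Y),\ \nu(Y)\le M\}.
$$

This is a compact subset of $C(X)$. We estimate its size by Maurey's sampling argument [11]. The resulting exponent is familiar from entropy bounds for convex hulls; see Carl [4] and Siegel and Xu [12].

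**Lemma 3.2.** *Let $\varphi$ be an $s$-kernel, $s>0$. There is $C$, depending on $\varphi$, $s$ and $M$, such that for every integer $m\ge2$ the set $\mathcal U_M$ is covered by $\exp(Cm^d\log m)$ balls of $L_2(X)$ of radius $Cm^{-s-d/2}$.*

*Proof.* Divide $X$ into $m^d$ equal cubes. Let $T$ be the orthogonal projection of $L_2(X)$ onto the functions that are polynomials of degree at most $s$ on each cube. By Taylor's theorem, $R_y=(I-T)\varphi(\cdot,y)$ satisfies $\|R_y\|_2\le Cm^{-s}$. Write

$$
U^\nu=TU^\nu+\int R_y\,d\nu(y).
$$

The first term lies in a ball of radius $C$ in a space of dimension at most $Cm^d$. This ball has an $m^{-s-d/2}$-net with at most $\exp(Cm^d\log m)$ elements.

For the second term, suppose that $\nu\ne0$, and draw $N=m^d$ independent points $y_i$ with law $\nu/\nu(Y)$. Then

$$
\mathbb E\Big\|\int R_y\,d\nu(y)-\frac{\nu(Y)}N\sum_{i=1}^NR_{y_i}\Big\|_2^2\le Cm^{-2s-d}.
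$$

Fix points for which the squared error is at most this bound. Round $\nu(Y)$ and the $y_i$ to grids of mesh $m^{-K}$. Since $\varphi$ is Hölder continuous, a sufficiently large constant $K$ makes the additional error at most $Cm^{-s-d/2}$. There are at most $\exp(Cm^d\log m)$ rounded sums. Adding the two nets proves the lemma. □

**Theorem 3.3.** *Let $\varphi$ be an $s$-kernel and $0<r<s+d/2$. There is a dense $G_\delta$ set $\mathcal R\subset\mathcal C^r(X)$ with the following property. For every positive $f\in\mathcal R$ and every positive $g\in C(Y)$, all optimal measures of (GCAP) have support of volume zero. In particular, (P) has no optimal solution.*

*Proof.* Define

$$
\mathcal B_M=\big\{f\in\mathcal C^r(X):\ \operatorname{vol}\{f=u\}\ge1/M\ \text{ for some }u\in\mathcal U_M\big\}.
$$

By (1) and Baire's theorem, it suffices to show that each $\mathcal B_M$ is closed and has empty interior. We can then take $\mathcal R$ to be the complement of their union.

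Let $f_n\in\mathcal B_M$ converge to $f$. After passing to a subsequence, the corresponding functions $u_n$ converge uniformly to some $u\in\mathcal U_M$. The points that belong to infinitely many of the sets $\{f_n=u_n\}$ form a set of volume at least $1/M$, and $f=u$ there. Thus $\mathcal B_M$ is closed.

Suppose that $\mathcal B_M$ contains a ball about $f_0$. Put $\alpha=1/(4M)$. Choose a smooth function $b$, supported in the interior of $X$, that equals 1 outside a set of volume at most $\alpha$. Divide $X$ into $n^d$ equal cubes $Q_i$, and let $b_i$ be the copy of $b$ rescaled to $Q_i$. Let

$$
f=f_0+c\,n^{-r}\sum_i\xi_ib_i,
$$

where the $\xi_i$ are independent and uniform on $[-1,1]$. The $b_i$ have disjoint supports, so for a small $c>0$ independent of $n$, every such $f$ lies in the ball.

Choose $\zeta$ with $r/(s+d/2)<\zeta<1$, and apply Lemma 3.2 with $m=\lceil n^\zeta\rceil$. We obtain an $L_2$-net of $\mathcal U_M$ with radius $o(n^{-r})$ and cardinality $\exp(o(n^d))$. For a member $u'$ of the net, put

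$$
Z_i(u')=n^d\operatorname{vol}\big\{x\in Q_i:\ b_i(x)=1,\ |f(x)-u'(x)|\le\alpha cn^{-r}\big\}.
$$

These variables are independent and take values in $[0,1]$. At each fixed $x$ with $b_i(x)=1$, the last inequality confines $\xi_i$ to an interval of length $2\alpha$. Hence $\mathbb EZ_i(u')\le\alpha$, and Hoeffding's inequality [8] gives

$$
\Pr\Big\{\sum_iZ_i(u')\ge2\alpha n^d\Big\}\le\exp(-2\alpha^2n^d).
$$

For large $n$, a union bound provides a realization of $f$ with $\sum_iZ_i(u')<2\alpha n^d$ for every $u'$ in the net.

This $f$ belongs to $\mathcal B_M$, so it equals some $u\in\mathcal U_M$ on a set of volume at least $4\alpha$. Let $u'$ be a nearest member of the net. For large $n$, Chebyshev's inequality gives $|u-u'|\le\alpha cn^{-r}$ outside a set of volume at most $\alpha$. The points where no $b_i$ equals 1 also have volume at most $\alpha$. It follows that $\sum_iZ_i(u')\ge2\alpha n^d$, a contradiction. □

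**Corollary 3.4.** *Let $d,q\ge1$ and $r,s,t>0$, with $r\ne s+d/2$. There is an $s$-kernel on $[0,1]^d\times[0,1]^q$ for which (P) has an optimal solution for all strictly positive $f\in\mathcal C^r$ and $g\in\mathcal C^t$ if and only if*

$$
s<1\qquad\text{and}\qquad r>s+\frac d2.
$$

*Proof.* Sufficiency is Theorem 2.6 with Remark 1. An $s$-kernel with $s\ge1$ is Lipschitz in $x$, so Theorem 3.1 excludes it. If $r<s+d/2$, the set $\mathcal R$ of Theorem 3.3 meets the open set of positive costs. □

**Remark 2.** Hölder continuity in $y$ cannot be omitted from Theorem 3.3, although its exponent is irrelevant. Let $0<s<1$ and $r>s$, and take $\sigma=\min\{r,1\}$. In Step 1, replace the $\pm u_i$ by a finite symmetric subset of the unit ball of $\mathcal C^r$ that is a $\tau_k$-net of this ball in the supremum norm. In Step 2, choose powers of 2 satisfying (3) inductively.

Inequality (6) still holds, and so does every other estimate of Section 2, except Hölder continuity in $y$. Thus the conclusion of Theorem 2.6 holds for every $r>s$ with a positive continuous kernel that is uniformly $\mathcal C^s$ in $x$.

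## 4 Examples

The kernel of Section 2 has a small Hölder exponent in $y$. When $g\equiv1$, as in both examples of [9], it can be made equally smooth in the two variables by increasing the dimension of $Y$.

**Example 1.** *Let $0<s<1$ and $r>s+d/2$. For all sufficiently large $q$, there is a positive kernel $\tilde\varphi\in\mathcal C^s(X\times[0,1]^q)$ for which (P), with $g\equiv1$, has a bounded optimal solution for every positive $f\in\mathcal C^r(X)$.*

Let $\varphi$ be the kernel of Section 2, let $\beta$ be its Hölder exponent in $y$, and suppose that $2^{q\beta}\ge3$. Let $\Gamma$ be the product of $q$ middle-thirds Cantor sets. Halving and interleaving the ternary digits of the coordinates, and reading the result in base 2, defines a surjection $\pi:\Gamma\to[0,1]$.

If $|z-z'|<3^{-n}$, then $|\pi(z)-\pi(z')|\le2^{-qn}$. Hence $\varphi(x,\pi(z))$ is Lipschitz in $z\in\Gamma$, uniformly in $x$.

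Extend this function in $z$ by Whitney's operator of order zero [13, Chapter VI, §2.2]. This operator increases Lipschitz norms by at most a constant factor. Its value at each point is a convex combination of values on $\Gamma$, with weights independent of the function. The extension $\tilde\varphi$ is therefore positive, Lipschitz in $z$ and uniformly $\mathcal C^s$ in $x$.

With $g\equiv1$, the new constraints include the old ones and are convex combinations of them. The feasible set is unchanged, so Theorem 2.6 applies. By Theorems 3.1 and 3.3, such an example is again impossible when $s\ge1$ or $r<s+d/2$.

For $s\ge1$, solvability for all costs is excluded. The next example shows that the threshold in Theorem 3.3 is nevertheless correct for every $s$.

**Example 2.** *Let $s>0$ and $r>s+d/2$. There is an $s$-kernel on $X\times[0,1]$ for which $h\equiv1$ solves (P), with $g\equiv1$, for every $f$ in a $\mathcal C^r$-neighborhood of 1.*

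Take the functions of Lemma 2.1 with $\sigma=s$. Set $w(0)=0$ and $w(1/i)=u_i-\int_Xu_i\,dx$, and interpolate linearly. For $0<y<y'\le1$,

$$
\|w(y)-w(y')\|_\infty\le C\min\big\{(y')^{s/d},\ (y'-y)/y^2\big\}.
$$

Use the second bound when $y\ge(y'-y)^{1/4}$ and the first otherwise. This shows that $w$ is Hölder continuous. For small $\epsilon>0$, the function $\varphi(\cdot,y)=1+\epsilon w(y)$ is thus an $s$-kernel, and $h\equiv1$ is feasible.

Write $f-1=\sum_ic_iu_i$ as in Lemma 2.1. If $\|f-1\|_{\mathcal C^r}$ is small, then $\sum_ic_i/\epsilon\le\int_Xf\,dx$. Let $\nu$ put mass $c_i/\epsilon$ at $1/i$ and mass $\int_Xf\,dx-\sum_ic_i/\epsilon$ at 0. Then $\nu\ge0$, $U^\nu=f$ and $\nu(Y)=\int_Xf\,dx$. By weak duality, $h\equiv1$ is optimal.

## 5 Conclusion

For strictly positive data on cubes, $s$-kernels and costs in $\mathcal C^r$, the nonexistence statement of [9] has the following range of validity.

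| Smoothness | Nonexistence of an optimal solution of (P) |
|---|---|
| $r<s+d/2$ | Holds for every kernel, for a generic cost and all right-hand sides |
| $r>s+d/2$, $s\ge1$ | Holds for some cost for every kernel, but can fail on an open set of costs |
| $r>s+d/2$, $s<1$ | Can fail for all costs and all right-hand sides in a given Hölder class |

In the last case, the constructed kernel makes every optimal measure a bounded density. Atomic approximations, including the cutting plane iterates, then converge no faster than polynomially in their constraint violation. We have not determined whether solvability for all data is possible when $s<1$ and $r=s+d/2$.
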